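# Exact Limits of Generic Local Observability in Radial Grids using Smart Meter Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-metered loads that stay constant over $T$ time instants can be sought by solving the power flow equations of these instants jointly, given the remaining injections and a few voltage magnitudes. For $T=2$, vertex-disjoint paths from non-metered to metered buses have been stated to be necessary and sufficient for local observability. That claim and its extensions rest on the sparsity pattern of the Jacobian matrix. This work decides when the actual Jacobian has full column rank, for every $T\ge2$ and every meter placement on a single-phase radial grid without shunts, assuming generic impedances and injections. Every non-metered bus must send two paths to the meters, and a bus may carry $2T$ ascending but only $T$ descending paths. One further obstruction arises, for $T=2$ only: a non-metered bus all of whose neighbors are non-metered. The criterion can be checked in linear time. When it fails, the Jacobian is rank-deficient for all impedances and all states with nonzero voltages. In particular, vertex-disjoint paths are sufficient but not necessary.

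## I. Introduction

Utilities need to know the loads on their feeders, yet they meter only some buses in real time. Bhela, Kekatos, and Veeramachaneni [1] proposed trading meters for time. If the non-metered loads stay constant while the other injections vary, the power flow problems of successive instants share unknowns and can be solved together. The resulting coupled power flow (CPF) problem raises a design question: which meter placements make the grid observable, and after how many instants?

For two instants on a radial grid, [1, Th. 1] states that the CPF Jacobian is generically invertible if and only if the non-metered buses can be joined to metered ones by vertex-disjoint paths; see also [2]. The appendix of [1] addresses the "if" part. A sufficient rule for more instants is reported in [3]. Reference [4] treats meshed grids too. For voltage magnitude data and even $T$, its sufficient condition is that the non-metered buses split into $T/2$ groups, each matched to adjacent meters. Probing injections are designed in [5].

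These analyses use the structural rank, in which the nonzero entries of a matrix are independent parameters. For such matrices, rank is governed by vertex-disjoint paths [6], [7]. The entries of the CPF Jacobian are not independent. They obey Kirchhoff's laws, share the same impedances at all instants, and are evaluated at states tied together by the constant loads. The structural rank is therefore only an upper bound on the actual rank.

This work makes three contributions for the model of Section II. Firstly, Section III gives lower bounds on the meters and instants required, which no choice of impedances or probing injections can evade. Secondly, it shows that the bounds are attained for generic impedances and injections, which yields an exact criterion for every $T\ge2$. Thirdly, Section IV measures the gap to the earlier criterion. A five-bus feeder refutes the "only if" part of [1, Th. 1], and on long line feeders with as many metered as non-metered buses, disjoint paths certify an exponentially small fraction of the observable placements. Section V concludes.

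The proofs use the branch flow model [8] and the voltage-product variables of [9]. Treating conjugate variables as independent is a classical device in power flow analysis [10]. Bounding a generic rank through degenerate instances is standard in polynomial interpolation [11].

*Notation:* $[a]_+:=\max\{a,0\}$ and $[a]_-:=\max\{-a,0\}$, and $1_{\mathcal A}$ is the indicator of $\mathcal A$. Time instants form the set $\mathcal T:=\{1,\dots,T\}$. Time series belong to $K:=\mathbb C^T$ and are multiplied entrywise. The all-ones series is $\mathbf 1$, and $K_{\mathcal A}$ is the subspace of series supported on $\mathcal A\subseteq\mathcal T$. Finally, $\Gamma:=\mathbb C\mathbf 1\times\mathbb C\mathbf 1\subset K^2$.

## II. Problem Formulation

### A. Modeling Preliminaries

The grid is a tree on the buses $\{0,\dots,N\}$, rooted at the substation $0$. Feeders decouple once the substation voltage is fixed, so bus $1$ is taken to be the only child of bus $0$. Line $n$ joins bus $n$ to its parent and has impedance $z_n\ne0$. As in [1], shunts are ignored.

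Let $v_n=|V_n|^2$ be the squared voltage magnitude at bus $n$, let $s_n$ be its complex load, and let $S_n$ be the power it receives from line $n$. Voltages are nonzero throughout. A tilde denotes conjugation, and a prime marks the sending end of a line, so $v_n'$ is the squared voltage at the parent of $n$. The power flow equations are [8]

$$
v_n'=\frac{(v_n+\tilde z_nS_n)(v_n+z_n\tilde S_n)}{v_n},\qquad
S_n'=S_n+z_n\frac{S_n\tilde S_n}{v_n},\qquad
S_n=s_n+\sum_cS_c', \tag{1}
$$

together with their conjugates. Sums over $c$ run over the children of $n$.

Drop the index, and set $y:=S/v$ and $\tilde y:=\tilde S/v$. A first-order perturbation $(x,F,\tilde F)$ of $(v,S,\tilde S)$ crosses a line according to

$$
x'=x+\tilde zF+z\tilde F+z\tilde z\lambda,\qquad F'=F+z\lambda,\qquad \tilde F'=\tilde F+\tilde z\lambda, \tag{2}
$$

where $\lambda:=\tilde yF+y\tilde F-y\tilde yx$. This map is invertible. Its inverse has the same form, with impedances $(-z,-\tilde z)$ and with $y'=y/(1+\tilde zy)$ and $\tilde y'=\tilde y/(1+z\tilde y)$. When $x'=0$, the inverse reads

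$$
x=-\rho\tilde zF'-\sigma z\tilde F',\qquad \tilde zF=-x-z\tilde F',\qquad z\tilde F=-x-\tilde zF', \tag{3}
$$

where $\rho:=1-z\tilde y'$ and $\sigma:=1-\tilde zy'$. Note that $v=\rho\sigma v'$.

### B. Coupling $T$ Power Flow Problems

Following [1], the buses $1,\dots,N$ are divided into three sets:

- the metered buses $\mathcal M$, where $s_n(t)$ and $v_n(t)$ are known;
- the conventional buses $\mathcal C$, where only $s_n(t)$ is known;
- the non-metered buses $\mathcal O$, where $s_n$ is unknown but independent of $t$.

Write $M:=|\mathcal M|$ and $O:=|\mathcal O|$. The substation voltages $V_0(t)>0$ are prescribed and may all be equal. The substation power is not measured.

The CPF problem is to recover the $T$ states from these specifications. Its Jacobian with respect to the states is denoted by $\mathbf J$. Call a first-order perturbation of the states *admissible* if it fixes the loads on $\mathcal M\cup\mathcal C$, fixes the voltage magnitudes on $\mathcal M$, and changes each load on $\mathcal O$ by an amount independent of $t$. The kernel of $\mathbf J$ consists of the admissible perturbations that fix the substation voltages.

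## III. Local Observability Analysis

### A. A Graph-Theoretic Criterion

A simple path in a rooted tree first ascends and then descends. The criterion gives the two phases different capacities.

**Criterion 1.** There exist $2O$ simple paths, not necessarily distinct, with two starting at each bus of $\mathcal O$ and all ending in $\mathcal M$, such that for every bus $n$:

- **(C1)** at most $2T$ paths start at $n$ or reach $n$ from a child;
- **(C2)** at most $T$ paths end at $n$ or leave $n$ toward a child.

If $T=2$, it is further required that:

- **(C3)** every bus of $\mathcal O$ has a neighbor outside $\mathcal O$, possibly the substation.

**Theorem 1.** *Consider the model of Section II with $T\ge2$.*

*(a) If Criterion 1 fails, then $\mathbf J$ has a nontrivial kernel for all impedances and all states with nonzero voltages.*

*(b) If Criterion 1 holds, then $\mathbf J$ has full column rank at every $T$-tuple of power flow solutions with nonzero voltages, provided that the parameters $\{z_n\}$, $\{s_n\}_{n\in\mathcal O}$, and $\{s_n(t)\}_{n\in\mathcal M\cup\mathcal C,\,t\in\mathcal T}$ avoid a proper real algebraic subset.*

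Part (b) concerns states that satisfy the coupling equations. It implies that the true states are an isolated CPF solution for almost all parameters.

The criterion can be tested in one sweep from the leaves. Define

$$
u_n:=2\cdot1_{\mathcal O}(n)+\sum_c[e_c]_+,\qquad
d_n:=\min\Big\{T,\;T\cdot1_{\mathcal M}(n)+\sum_c[e_c]_-\Big\},\qquad
e_n:=u_n-d_n. \tag{4}
$$

Here $u_n$ counts the unknowns arriving at bus $n$, and $d_n$ counts the spare readings accessible from it.

**Lemma 1.** *Paths satisfying (C1)–(C2) exist if and only if $u_n\le2T$ for all $n$ and $e_1\le0$.*

All lemmas are proved in the Appendix. For $T=2$, every quantity in (4) is even, so the construction in the proof of Lemma 1 can keep the two paths of each bus together. This gives the exact form of [1, Th. 1].

**Corollary 1.** *For $T=2$, the conclusion of Theorem 1(b) holds if and only if (C3) holds and each non-metered bus can be given one path to $\mathcal M$ such that, at every bus, at most two paths start or arrive from a child, and at most one path ends or leaves toward a child.*

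### B. Rank Deficiency of the Jacobian Matrix

*Branch $n$* consists of line $n$ and everything below it. Its *head voltage* is $v_n'\in K$. Let $Z_n$ be the complexified space of admissible perturbations of this branch, and let $Z_n^0$ be its subspace where $x_n'=0$. Thus $Z_1^0$ is the complexified kernel of $\mathbf J$. Two subspaces describe how the branch acts on its parent:

$$
X_n:=\{x_n'\text{ arising in }Z_n\}\subseteq K,\qquad
P_n:=\{(F_n',\tilde F_n')\text{ arising in }Z_n^0\}\subseteq K^2 .
$$

**Lemma 2.** *At all states, $\dim Z_n\ge T+e_n$ and $\dim Z_n^0\ge[e_n]_+$. If Criterion 1 fails, then $Z_1^0\neq0$.*

This proves Theorem 1(a).

### C. Full Rank of the Jacobian Matrix

Assume Criterion 1 from now on. Regard voltages as complex, and regard each variable and its tilde version as independent complex numbers. The dimension bounds of Lemma 2 remain valid, with the same proof.

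A *configuration* of a branch consists of nonzero impedances and $T$ solutions of (1) whose non-metered loads agree. It is *regular* if no nonzero perturbation fixes the head voltage and all loads. Near a regular configuration, the impedances, loads, and head voltage are local coordinates.

A regular configuration is *good* if

$$
\dim Z_n=T+e_n,\qquad \dim Z_n^0=\dim P_n=[e_n]_+ . \tag{5}
$$

By Lemma 2, these conditions say that certain kernels have their least possible dimensions. Goodness is therefore Zariski open, and $(X_n,P_n)$ varies continuously over good configurations. Moreover, $X_n=K$ if $e_n\ge0$, and $P_n=0$ if $e_n\le0$.

To assemble good branches into a good feeder, their subspaces must be put in general position. The plan is to drive them toward coordinate subspaces. Limits are taken in Grassmannians, and topological terms are Euclidean unless stated otherwise.

**Lemma 3.** *Let $e_n\le0$ and $|\mathcal A|=-e_n$. For every head voltage with nonzero entries, branch $n$ has good configurations with $X_n$ arbitrarily close to $K_{\mathcal T\setminus\mathcal A}$.*

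For $e_n>0$, call a subspace $P\subseteq K^2$ *attainable* if, for every neighborhood of $P$, the head voltages of the good configurations with $P_n$ in that neighborhood are dense in $K$. By regularity, these sets of voltages are also open.

A subspace $K_{\mathcal A}\times K_{\mathcal B}$ is *balanced* if $\mathcal A\cap\mathcal B=\emptyset$ or $\mathcal A\cup\mathcal B=\mathcal T$. A *diagonal plane* is a subspace $\{(f,f):f\in K_{\mathcal A}\}$ with $|\mathcal A|=2$. Bus $n$ is *special* if $n\in\mathcal O$, $u_n\le T$, and $e_n=2$.

**Lemma 4.** *Let $e_n>0$. If $n$ is not special, every balanced subspace of dimension $e_n$ is attainable. If $n$ is special, every diagonal plane is attainable.*

The configurations built in these lemmas are complex and may have very low voltages. The next lemma connects them to physical operating points.

**Lemma 5.** *The regular configurations of branch $1$ with the prescribed substation voltages form an irreducible variety.*

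*Proof of Theorem 1(b).* Since $e_1\le0$, Lemma 3 provides a good configuration in the variety of Lemma 5. The configurations that are not good thus form a subvariety of smaller dimension. The variety has the dimension of the parameter space, so their parameters lie in a hypersurface. The parameters of non-regular configurations are critical values of the power flow map at some instant. They too lie in a hypersurface, by the algebraic Sard theorem.

Off these hypersurfaces every configuration is good, and so $Z_1^0=0$. A nonzero polynomial remains nonzero when the tilde variables are set equal to the conjugates. Hence the excluded physical parameters form a proper real algebraic subset. ∎

## IV. Examples and Consequences

Call a placement *observable* if the conclusion of Theorem 1(b) holds. Vertex-disjoint paths meet the conditions of Corollary 1, since the second bus of each path lies outside $\mathcal O$. The sufficiency claim of [1] therefore holds for the actual Jacobian. For even $T$, so does the magnitude-data condition of [4] when applied to the present model.

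**Example 1 (Disjoint paths are not necessary).** Take the line $0$–$1$–$2$ with $\mathcal M=\{1,2\}$, attach the leaves $\mathcal O=\{3,4\}$ to bus $2$, and let $T=2$. Every path from $\mathcal O$ to $\mathcal M$ contains bus $2$. Yet the paths $(3,2)$ and $(4,2,1)$ satisfy Corollary 1, so $\mathbf J$ is generically invertible. An invertible matrix has full structural rank, so the "only if" part of [1, Th. 1] fails under either notion of rank.

This example also shows that generic impedances are needed. If $z_3/z_4$ is real, the component of $S_3'+S_4'$ orthogonal to $z_3$ contains no losses and is independent of time. Then $Z_3^0\oplus Z_4^0$, of dimension at least four, maps into a three-dimensional space of flows. Hence $\mathbf J$ is singular at all states.

**Example 2 (Structural rank is not sufficient).** Take the line $0$–$1$–$2$–$3$–$4$ with $\mathcal M=\{1,2\}$, $\mathcal O=\{3,4\}$, and $T=2$. At each instant, match the two magnitudes and the injection at bus $1$ to $V_1,V_2$, and the injection at bus $2$ to $V_3$. Match the coupling equations of buses $3$ and $4$ to $V_4(1)$ and $V_4(2)$, respectively. The structural rank is thus full. However, bus $4$ violates (C3), so $\mathbf J$ is always singular. The placement becomes observable for $T=3$.

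The asymmetry between (C1) and (C2) matters for meter placement. The next statement follows directly from (4).

**Corollary 2.** *Consider a line feeder with $O\ge3$ and any $M\ge2$. If all meters are upstream of all non-metered buses, the placement is observable exactly when $T\ge O$. If all meters are downstream of them, it is observable exactly when $T\ge2O$.*

**Corollary 3.** *Let $T=2$. Among the observable placements with $M=O$ on a line feeder with $N$ non-substation buses, the fraction admitting vertex-disjoint paths decays exponentially in $N$.*

*Proof.* Read the bus types from the far end as a word in $\mathsf M,\mathsf C,\mathsf O$. The placements with $M=O$ and disjoint paths are the concatenations of the blocks $\mathsf C$, $\mathsf{OC}^k\mathsf M$, and $\mathsf{MC}^k\mathsf O$ for $k\ge0$. Allowing the extra block $\mathsf{OCOMM}$ preserves Criterion 1. The decomposition is unique, because blocks end exactly where $e_n=0$.

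The first family therefore has $\Theta(\xi^{-N})$ words of length $N$, where $\xi\in(0,1)$ solves $\xi+2\xi^2/(1-\xi)=1$. For the second family, $\xi^5$ is added to the left side, which strictly decreases the root. ∎

## V. Conclusions

Generic local observability of coupled power flow with voltage magnitude data has been characterized for every $T\ge2$ on single-phase radial grids without shunts. The disjoint-path rule can be relaxed by a factor of two toward the substation and not at all away from it, subject to one exception at $T=2$. The result concerns exact data and local uniqueness. It does not address conditioning, global uniqueness, or meshed and multi-phase grids.

## Appendix

### A. Counting Arguments

*Proof of Lemma 1.* Suppose that integers $U_c,D_c\ge0$ satisfy $U_c-D_c\ge e_c$ for all children $c$ of $n$. Set

$$
U:=2\cdot1_{\mathcal O}(n)+\sum_cU_c,\qquad D:=\min\Big\{T,\;T\cdot1_{\mathcal M}(n)+\sum_cD_c\Big\}.
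$$

With $r_c:=U_c-[e_c]_+\ge0$, we have $D_c\le[e_c]_-+r_c$. Therefore

$$
U\ge u_n,\qquad U-D\ge e_n. \tag{6}
$$

Given paths obeying (C1)–(C2), let $U_c$ and $D_c$ count those ascending and descending line $c$. Exactly $U$ paths start at $n$ or arrive from a child, and at most $D$ end at $n$ or leave toward a child. Hence $U_n-D_n\ge U-D$. Induction with (6) gives $U_n-D_n\ge e_n$ and $u_n\le U\le2T$. No path uses line $1$, so $e_1\le0$.

Conversely, work from the leaves. Each branch $c$ hands its parent $[e_c]_+$ unfinished paths and $[e_c]_-$ reserved descending routes to meters. Bus $n$ then holds $u_n$ unfinished paths. It keeps $d_n$ reserved routes, of length zero if $n\in\mathcal M$. Join $\min\{u_n,d_n\}$ paths to routes and pass on the rest. No child supplies both paths and routes, so the joined paths are simple. They obey (C1)–(C2), and all are completed because $e_1\le0$. ∎

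*Proof of Lemma 2.* Set $U_c:=\dim Z_c^0$ and $D_c:=\operatorname{codim}X_c$, so that $\dim Z_c=T+U_c-D_c$. An element of $Z_n$ consists of a series $x_n\in\bigcap_cX_c$, which is zero if $n\in\mathcal M$; an element of each $Z_c$ with $x_c'=x_n$; and an element of $\Gamma$ if $n\in\mathcal O$. Thus $\dim Z_n\ge T-D+U\ge T+e_n$ by induction and (6). The bound on $Z_n^0$ follows, and gives $Z_1^0\ne0$ if $e_1>0$.

If $u_n>2T$, the elements of $Z_n$ with $x_n=0$ form a space of dimension $U>2T$. A nonzero one has $F_n=\tilde F_n=0$, and it extends by zero to an element of $Z_1^0$.

Finally, let $T=2$, and let $n$ and its $k$ neighbors lie in $\mathcal O$. On a tree, states can be described by the $v_m$ and the line variables $w_{lm}=V_l\tilde V_m$, subject to $|w_{lm}|^2=v_lv_m$. Each load is a fixed real-linear function of the variables at its bus and on the adjacent lines [9]. Perturb $v_n$ by $\xi\in\mathbb R$ and each adjacent $w_{nm}$ by $\omega_m\in\mathbb C$, equally at both instants. The constraints

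$$
2\operatorname{Re}\big(\tilde w_{nm}(t)\,\omega_m\big)=v_m(t)\,\xi,\qquad t=1,2,
$$

are $2k$ real equations in $2k+1$ real unknowns. A nonzero solution changes only non-metered loads, by amounts independent of time. It lies in $Z_1^0$. ∎

### B. Tools for Lemmas 3 and 4

Lemmas 3, 4, and 7 are proved together, by induction from the leaves. Three symmetries of (1) preserve goodness:

- permutations of time;
- the *mirror*, which exchanges each variable with its tilde version;
- the *scalings*, which multiply all $s,S$ by $\tau$ and all $\tilde s,\tilde S$ by $\tilde\tau$, and replace $(z,\tilde z)$ by $(z/\tilde\tau,\tilde z/\tau)$.

Scalings fix all voltages and send $(F,\tilde F)$ to $(\tau F,\tilde\tau\tilde F)$. The attainable subspaces form a closed set that is invariant under these symmetries. In particular, Lemma 4 makes $0\times K_{\mathcal B}$ and $K_{\mathcal B}\times0$ attainable whenever $|\mathcal B|=e_n$, even for special $n$.

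Fix a bus $n$ and a set of its children, called *side children*, that includes all those with $e_c>0$. Take good configurations of their branches with a common head voltage. Let $X$ be the intersection of their $X_c$, replaced by $0$ if $n\in\mathcal M$. Let $Q$ be the sum of their $P_c$, plus $\Gamma$ if $n\in\mathcal O$. The pair $(X,Q)$ is *proper* if this sum is direct and

$$
\operatorname{codim}X=\min\Big\{T,\;T\cdot1_{\mathcal M}(n)+\sum_{\text{side }c}[e_c]_-\Big\}. \tag{7}
$$

Properness is an open condition, and proper pairs vary continuously. A pair is *available* if each of its neighborhoods contains proper pairs for an open dense set of voltages $v_n\in K$.

A *reduced branch* at $n$ is built on a descending path $n=n_1,\dots,n_k$ of one of two kinds:

1. $n_k\notin\mathcal O$, while $n_1,\dots,n_{k-1}$ lie in $\mathcal O$ and carry zero load;
2. $k=1$ and $n\in\mathcal O$.

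All children off the path are side children. Their branches are deleted, and each $n_j$ is assigned an available pair $(X^j,Q^j)$. Admissibility now means that $\delta v_{n_j}\in X^j$ and $(\delta s_{n_j},\delta\tilde s_{n_j})\in Q^j$. Regularity is defined as before, and goodness by (5) with the original $e_n$. The dimension count of Lemma 2 still applies, so goodness remains open.

For the first kind, the states are parametrized by $v'$ and $(y',\tilde y')$, with

$$
v_{n_j}=v'(1-\zeta_j\tilde y')(1-\tilde\zeta_jy'),\qquad \zeta_j:=z_{n_1}+\dots+z_{n_j}. \tag{8}
$$

The linearization (2) does not depend on $v'$, so $v'$ may be prescribed freely. The state with zero flow is regular, so regular configurations of the first kind are dense.

**Lemma 6.** *The head voltage and the pair $(X_n,P_n)$ of a good reduced configuration are limits of those of good configurations of the actual branch $n$. For the first kind, the head voltage can be kept fixed.*

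*Proof.* Choose small neighborhoods of the pairs $(X^j,Q^j)$, and perturb the reduced configuration so that each $v_{n_j}$ lies in the corresponding open dense set. For the second kind, perturb $v_n$ directly. For the first kind, make all $\zeta_j,\tilde\zeta_j$ nonzero and then perturb $(y',\tilde y')$. This suffices because the maps (8) are then open.

Choose side configurations at these voltages, with proper pairs in the chosen neighborhoods, and scale them by $\tau=\tilde\tau=\varepsilon$. By regularity, each draws $\varepsilon$ times a fixed analytic function of its head voltage. The reduced configuration is regular too. For small $\varepsilon$, the implicit function theorem gives a regular configuration of the actual branch with the same head voltage and path loads. It tends to the reduced one along the path as $\varepsilon\to0$.

The admissible perturbations of the side branches and the load at $n_j$ map injectively onto a subspace of $K\times K^2$, which records $\delta v_{n_j}$ and the change in their total draw. This subspace projects onto $X$ and meets $0\times K^2$ in $0\times Q$, where $(X,Q)$ is the proper pair. Scaling multiplies its second component by $\varepsilon$, so it tends to $X\times Q$, locally uniformly in the voltage.

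The linear system defining $Z_n$ is therefore arbitrarily close to the reduced one. Kernel dimensions cannot increase under small perturbations, and Lemma 2 prevents them from decreasing. Hence (5) holds and the subspaces converge. ∎

**Lemma 7.** *At bus $n$, the pair $(X,Q)$ is available whenever $X$ is a coordinate subspace satisfying (7) and $Q$ has the applicable form below:*

*(a) for $n\notin\mathcal O$: $Q=K_{\mathcal A}\times K_{\mathcal B}$ with $|\mathcal B|=\min\{u_n,T\}$ and $|\mathcal A|=u_n-|\mathcal B|$;*

*(b) for $n\in\mathcal O$ and $u_n\le T$: $Q=\Gamma+(0\times K_{\mathcal B})$ with $|\mathcal B|=u_n-2$;*

*(c) for $n\in\mathcal O$ and $u_n>T$: $Q=(K_{\mathcal A}+\mathbb C\mathbf 1)\times K$ with $|\mathcal A|=u_n-T-1$.*

*Proof.* Finite intersections of open dense sets are open and dense, so the children can be treated independently. For $n\notin\mathcal M$, obtain $X$ by applying Lemma 3 with sets that are disjoint, or that cover $\mathcal T$ if their sizes total more than $T$. In both cases the intersection is continuous at the limit.

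The space $Q$ involves only the children with $e_c>0$. By permuting time in their branches, it suffices to obtain one $Q$ of the stated form. Let $u$ be the sum of their $e_c$. Set $k:=T$ in case (a) and $k:=T-1$ otherwise.

If $u\le k$, give these children subspaces $0\times K_{\mathcal B_c}$ with disjoint sets $\mathcal B_c$. If $u>k$, distribute the second-factor coordinates $1,\dots,k$ in consecutive blocks. At most one child receives a nonempty block $\mathcal B_c$ of size less than $e_c$.

- If that child is not special, complete its block to a balanced subspace $K_{\mathcal A_c}\times K_{\mathcal B_c}$.
- If it is special and $k\ge2$, give it the diagonal plane on $\{1,k\}$. The second-factor coordinate $1$ belongs to an earlier child, so the sum now contains the first-factor coordinate $1$.

Later children receive unused first-factor coordinates. There are enough of these, since $u-k\le T$. The resulting sum is direct. After a common scaling with $\tilde\tau/\tau\to\infty$, it tends to $K_{\mathcal A}\times K_{\{1,\dots,k\}}$ with $|\mathcal A|=u-k$.

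When $n\in\mathcal O$, neither factor obtained is all of $K$. The sum then meets $\Gamma$ trivially, and adding $\Gamma$ gives (b) or (c).

One case remains: $T=2$, $n\in\mathcal O$, and the only child with $e_c>0$ is special. Here $Q=K^2$, so it suffices to arrange $P_c\cap\Gamma=0$ at every head voltage with nonzero entries. Since $u_c=2$ and $d_c=0$, every child $j$ of $c$ has $e_j=0$. By (C3), one such $j$ lies outside $\mathcal O$.

Use the reduced branch on $(c,j)$ with the pair $(K,\Gamma)$ at $c$. At $j$ we have $u_j=d_j\in\{0,2\}$, and we use $(K,0)$ or $(0,0\times K)$ accordingly. By (2), the perturbations at the head of line $j$ are $(x,Hx,\tilde Hx)$ with $x\in K$ arbitrary, where $H,\tilde H\in K$ and

$$
H=-\frac{z_jy_j\tilde y_j}{1-z_j\tilde z_jy_j\tilde y_j}\qquad\text{or}\qquad H=\frac{y_j}{1+\tilde z_jy_j}.
$$

Generically $H(1)\ne H(2)$, and the reduced configuration is good, as one sees by taking line $c$ short.

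Suppose a perturbation has $x_c'=0$ and $(F_c',\tilde F_c')\in\Gamma$. By (3), both $(1+\tilde z_cH)x$ and $(1+z_c\tilde H)x$ are constant in time. These two equations on $x\in\mathbb C^2$ have a determinant whose $\tilde z_c$-coefficient is $\pm(H(1)-H(2))$. Thus $x=0$ generically. The ratio $\rho/\sigma$ generically differs between the two instants, so the first equation of (3) gives $F_c'=\tilde F_c'=0$. Lemma 6 transfers $P_c\cap\Gamma=0$ to the actual branch. ∎

### C. Proof of Lemma 3

A non-metered bus with $e\le0$ has $d\ge u\ge2$, and hence a child with $e<0$. Following such children from $n$ gives a path $n_1,\dots,n_k$ of the first kind, with $u_{n_j}\le d_{n_j}\le T$ throughout.

Call $R\subseteq K^3$ *split off $\mathcal A$* if it has a basis $\{r_t\}_{t\notin\mathcal A}$ in which $r_t$ is supported at time $t$ and has a nonzero $x$-component.

Consider the reduced configurations on $n_j,\dots,n_k$ whose admissible perturbations map injectively onto a space $R$ of head values $(x',F',\tilde F')$ with $\dim R=T+e_{n_j}$. Let $\Omega_j$ be the closure of the set of their triples $(y',\tilde y',R)$.

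*Claim.* For every $\mathcal A$ of size $-e_{n_j}$, the available pairs can be chosen so that $\Omega_j$ contains triples with $R$ split off $\mathcal A$ for a dense set of $(y',\tilde y')\in K^2$.

We argue by descending induction on $j$, using the following observation. For fixed $y,\tilde y$ and a fixed nonzero $(x,F,\tilde F)\in\mathbb C^3$, the value $x'$ in (2) is a nonzero polynomial in $(z,\tilde z)$.

*Base.* For $j=k$, choose $\mathcal B$ of size $u_{n_k}$ disjoint from $\mathcal A$. Take $X^k=K_{\mathcal T\setminus(\mathcal A\cup\mathcal B)}$ and $Q^k=0\times K_{\mathcal B}$. Their product has one basis vector at each time outside $\mathcal A$. By the observation, its image is split for any $(y,\tilde y)$ and generic impedances. Letting the impedances tend to zero shows density.

*Step.* For $j<k$, choose disjoint sets $\{t_1,t_2\}$ and $\mathcal B$ outside $\mathcal A$, with $t_1\neq t_2$ and $|\mathcal B|=u_{n_j}-2$. The set $\mathcal D:=\mathcal A\cup\mathcal B\cup\{t_1,t_2\}$ has size $d_{n_j}$. Write $\mathcal D=\mathcal A_1\cup\mathcal A_2$, where $|\mathcal A_1|=-e_{n_{j+1}}$, the size of $\mathcal A_2$ is given by (7), and the union is disjoint unless $\mathcal D=\mathcal T$. Take

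$$
X^j=K_{\mathcal T\setminus\mathcal A_2},\qquad Q^j=\Gamma+(0\times K_{\mathcal B}),
$$

and apply the claim at $j+1$ with $\mathcal A_1$.

Bus $n_j$ has zero load, so its $(y,\tilde y)$ equals $(y',\tilde y')$ of line $n_{j+1}$. Its perturbation space is

$$
\big(R\cap\{x\in X^j\}\big)+(0\times Q^j).
$$

If $R$ is split off $\mathcal A_1$, the intersection is transverse or zero, and the sum is direct. The operation is therefore continuous at $R$. Its value has a basis consisting of $(0,\mathbf 1,0)$, $(0,0,\mathbf 1)$, and one vector $r_t$ supported at each time $t\notin\mathcal A\cup\{t_1,t_2\}$. Passing this space through line $n_j$ gives a triple in $\Omega_j$.

Fix any $(y^*,\tilde y^*)\in K^2$. Within the dense set supplied by the induction, let $\tilde y(t_1)\to\infty$ and $y(t_2)\to\infty$, while all other entries tend to those of $(y^*,\tilde y^*)$. Pass to a subsequence along which the normalized $r_t$ converge. Only then choose generic impedances $(z,\tilde z)$ for line $n_j$.

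By the observation, the images of the limiting $r_t$ have nonzero $x'$. By (2), the images of $(0,\mathbf 1,0)/\tilde y(t_1)$ and $(0,0,\mathbf 1)/y(t_2)$ tend to the vector $(z\tilde z,z,\tilde z)$ placed at $t_1$ and at $t_2$, respectively. The limiting space is thus split off $\mathcal A$.

In the limit, $\tilde y'(t_1)=1/z$ and $y'(t_2)=1/\tilde z$. The other entries are $y^*/(1+\tilde zy^*)$ and $\tilde y^*/(1+z\tilde y^*)$. Such values are dense in $K^2$, which proves the claim.

For $j=1$, a split $R$ projects isomorphically onto $K_{\mathcal T\setminus\mathcal A}$. Nearby reduced configurations satisfy (5). They can be made regular by a small perturbation and given any head voltage with nonzero entries. Lemma 6 completes the proof. ∎

### D. Proof of Lemma 4

Use a reduced branch with $k=1$ and $z=\tilde z=1$, and drop the index $n$. Fix a head voltage $v'$ with distinct nonzero entries. The state is determined by $\rho,\sigma\in K$ through

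$$
v=\rho\sigma v',\qquad S=v'\rho(1-\sigma),\qquad \tilde S=v'\sigma(1-\rho).
$$

By (3), $P_n$ is the set of $(F',\tilde F')$ for which $x\in X$ and $(F,\tilde F)\in Q$, where

$$
x=-\rho F'-\sigma\tilde F',\qquad F=\rho F'-(1-\sigma)\tilde F',\qquad \tilde F-F=\tilde F'-F'. \tag{9}
$$

This space has dimension at least $e$ for all $\rho,\sigma$. The state has nonzero voltages and is regular exactly when $\rho\sigma(\rho+\sigma-1)$ has no zero entry.

If $n\notin\mathcal O$, every $(\rho,\sigma)$ is allowed. If $n\in\mathcal O$, allow those for which $(S,\tilde S)$ is a constant $(\alpha,\tilde\alpha)$. In that case $\sigma=\rho-(\alpha-\tilde\alpha)/v'$, and each $\rho(t)$ may be either root of

$$
\rho^2-\Big(1+\frac{\alpha-\tilde\alpha}{v'(t)}\Big)\rho+\frac{\alpha}{v'(t)}=0 .
$$

The root is double exactly when $\rho+\sigma=1$. Roots vary continuously with $(\alpha,\tilde\alpha)$, so every allowed pair is a limit of regular ones.

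By Lemma 6, it now suffices to reach the target from spaces (9) of dimension exactly $e$, through limits, scalings, and the mirror.

A balanced target is a product over time of subspaces $P(t)\subseteq\mathbb C^2$. Each is $0$, an axis, or $\mathbb C^2$, and their dimensions differ by at most one. Choose a set $\mathcal D$ of $d$ instants, taking those of smaller dimension first, and set $X=K_{\mathcal T\setminus\mathcal D}$. The numbers

$$
\mu(t):=\dim P(t)+1_{\mathcal D}(t)
$$

differ by at most one and sum to $u\le2T$. Hence $\mu(t)\le2$.

*Case 1: $n\notin\mathcal O$.* Take $Q=K_{\{\mu=2\}}\times K_{\{\mu\ge1\}}$ from Lemma 7(a). The instants decouple, and the following choices give every required $P(t)$.

| $\mu(t)$ | $t\in\mathcal D$ | $(\rho,\sigma)$ | resulting subspace |
|---|---|---|---|
| 0 | no | $(1,1)$ | $0$ |
| 1 | yes | $(1,1)$ | $0$ |
| 1 | no | $(0,0)$ or $(1,1)$ | first or second axis |
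| 2 | yes | $(0,1)$ or $(1,0)$ | first or second axis |
| 2 | no | $(1,1)$ | $\mathbb C^2$ |

In the remaining cases $n\in\mathcal O$. In Cases 2–4, take $\alpha=0$ and set $b:=1-\tilde\alpha/v'$. At each instant there are two roots:

- the *high* root $(\rho,\sigma)=(b,1)$, with $x=-bF'-\tilde F'$ and $F=bF'$;
- the *low* root $(\rho,\sigma)=(0,1-b)$, with $x=-(1-b)\tilde F'$ and $F=-b\tilde F'$.

We let $\tilde\alpha\to v'(t_1)$ for a chosen instant $t_1$. Then $b(t_1)\to0$, while every other $b(t)$ has a limit outside $\{0,1\}$.

Three facts will be used repeatedly. The condition $F=0$ gives the second axis at a high root and the first axis at a low root. The conditions $F=x=0$ give $0$ at a high root. The equation $F=1$ is solved by $w:=(1/b,-1)$ at a high root, where it also gives $x=0$, and by $w:=(0,-1/b)$ at a low root.

*Case 2: $u>T$.* Here $\mu\in\{1,2\}$. Pick $t_1$ with $\mu(t_1)=2$. If $t_1\in\mathcal D$, assume by the mirror that $P(t_1)$ is the first axis. Apply Lemma 7(c) with $\mathcal A=\{\mu=2\}\setminus\{t_1\}$. Membership in $Q$ says that $F(t)$ equals a common value $\gamma$ for all $t\notin\mathcal A$.

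Choose the roots by examining the solutions with $\gamma=0$:

- If $\mu(t)=1$, choose the root that gives $P(t)$.
- If $t\in\mathcal A\setminus\mathcal D$, either root gives $\mathbb C^2$.
- If $t\in\mathcal A\cap\mathcal D$, the low root gives the first axis. When the second axis is wanted, use the high root, which gives $\mathbb C(1,-b)$.
- At $t_1$, use the high root. It gives $0$ if $t_1\in\mathcal D$ and the second axis otherwise.

These solutions span $e-1$ dimensions. The remaining generator equals $w$ off $\mathcal A$ and zero on $\mathcal A$. Multiplied by $b(t_1)$, it tends to $(1,0)$ placed at $t_1$. A final scaling with $\tilde\tau/\tau\to\infty$ turns each line $\mathbb C(1,-b)$ into the second axis and gives the target.

For $u\le T$, use $Q=\Gamma+(0\times K_{\mathcal B})$ from Lemma 7(b). Membership in $Q$ says that $F(t)=\gamma$ for all $t$, and $\tilde F'(t)-F'(t)=\eta$ for all $t\notin\mathcal B$, with common values $\gamma,\eta$. When $\alpha=0$, the solution off $\mathcal B$ is $\gamma w_1+\eta w_2$, where

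$$
\text{high: }\ w_1=(1,1)/b,\ \ w_2=(0,1);\qquad\quad
\text{low: }\ w_1=-(1,1)/b,\ \ w_2=(-1,0).
$$

Extend these to $\mathcal B$ by $w_1=w$ and $w_2=0$.

*Case 3: $u\le T$ and $e\ge3$.* Two instants $t_1,t_2$ have the same target axis, which by the mirror is the second. Put $\mathcal B=\{\mu=1\}\setminus\{t_1,t_2\}$, so that $\mathcal D\subseteq\mathcal B$. On $\mathcal B$, choose the roots that give $P(t)$ when $\gamma=0$. Off $\mathcal B$, choose the high root at $t_2$ and the low root elsewhere.

The space (9) is spanned by the $P(t)$ for $t\in\mathcal B$ together with $w_1$ and $w_2$, so it has dimension $e$. The direction of $w_1$ tends to $(1,1)$ placed at $t_1$. The second component of $w_2$ is supported at $t_2$. Scaling with $\tilde\tau/\tau\to\infty$ therefore produces the second axes at $t_1$ and $t_2$.

*Case 4: $u\le T$ and $e=1$.* Let $t_1$ support the target. Since $d=u-1\ge1$, we may pick $t_2\in\mathcal D$ and put $\mathcal B=\mathcal D\setminus\{t_2\}$. Use high roots everywhere. The condition $x(t_2)=0$ gives $\eta=-(1+1/b(t_2))\gamma$. The space (9) is thus a line, and it tends to $\mathbb C(1,1)$ placed at $t_1$. Scaling gives either axis.

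*Case 5: $n$ is special.* Let the target be the diagonal plane on $\{t_1,t_2\}$. Choose $\mathcal D=\mathcal B$ of size $u-2$, avoiding these two instants. With $r_i^2=v'(t_i)$, take

$$
\alpha=\frac{(r_1+r_2)^2}{4},\qquad \tilde\alpha=\frac{(r_1-r_2)^2}{4}.
$$

Both are nonzero, and the quadratic has a double root exactly at $t_1$ and $t_2$. There $\rho(t_i)=(r_1+r_2)/(2r_i)$ and $\sigma=1-\rho$, so (9) gives $\gamma=-\rho(t_i)\eta$. Since $\rho(t_1)\ne\rho(t_2)$, it follows that $\gamma=\eta=0$.

The only remaining condition at $t_1$ and $t_2$ is $F'=\tilde F'$. At the other instants off $\mathcal B$, we have $F'=\tilde F'$ and $(\rho+\sigma-1)F'=0$, so both vanish. On $\mathcal B$, the conditions $F=x=0$ and $\rho\ne0$ force both to vanish. The space (9) is exactly the diagonal plane. ∎

### E. Proof of Lemma 5

We use three standard facts on complex varieties [12].

1. The set of points over which a morphism has an irreducible fiber is constructible.
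2. A dominant morphism of irreducible varieties has irreducible general fibers exactly when the function field of the target is algebraically closed in that of the source. This property is therefore birational and stable under composition.
3. A smooth morphism to an irreducible variety with irreducible general fibers has an irreducible source.

*Step 1: A fiber product.* Let $f$ be a nonconstant regular function on an irreducible variety $Y$. Let $v$ be an unramified regular function on a smooth irreducible curve $C$, with a simple pole at some point of the completion of $C$. We show that $\{f=\kappa v\}\subset Y\times C$ is irreducible for all but finitely many $\kappa\ne0$.

Identify $f$ with $\kappa v$. Let $E$ be the function field of $C$, and let $L$ be the algebraic closure of $\mathbb C(f)$ in $\mathbb C(Y)$. Both are finite over $\mathbb C(f)$. For all but finitely many $\kappa$, they share no branch point outside $\{0,\infty\}$. The intersection $G$ of their Galois closures is then unramified outside $\{0,\infty\}$, so $G=\mathbb C(f^{1/k})$ for some $k$.

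Every subextension of $G$ is totally ramified at $\infty$, whereas $E$ has an unramified place there. Hence $E\cap G=\mathbb C(f)$. Since $G$ is Galois, the minimal polynomial of a generator of $E$ stays irreducible over $G$. A monic factor over $\mathbb C(Y)$ has its coefficients in $G$, so the polynomial stays irreducible over $\mathbb C(Y)$ too. The fiber product is étale over $Y$, so each of its components dominates $Y$. It is therefore irreducible.

*Step 2: Branches with fixed loads.* Fix generic impedances and loads on branch $n$, at a single instant and with free head voltage. Let $C_n$ be the set of states that are regular on this branch and all its sub-branches. The head voltage is unramified on $C_n$. We claim that $C_n$ is an irreducible curve, with a place at which the head voltage has a simple pole and all flows are bounded.

The set $C_n$ is open in the fiber product of the curves $C_c$ over the line $\{v_n\ne0\}$. Multiplying all loads of a child branch by $\kappa$, at fixed impedances, multiplies its voltages and flows by $\kappa$. By induction, Step 1 thus gives irreducibility for a dense set of parameters, and Fact 1 gives it for generic ones. The children's distinguished places combine into one at which $v_n$ has a simple pole and the flows are bounded. There $v_n'-v_n$ is bounded by (1), which proves the claim.

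*Step 3: The feeder at one instant.* By Criterion 1, the feeder contains a bus $m\notin\mathcal O$. Let $\mathcal Y_t$ be the variety of impedances and single states with head voltage $v_0(t)$. It is smooth and irreducible, since the $z_n,\tilde z_n,y_n,\tilde y_n$ identify it with an open subset of an affine space.

Restrict to the states that satisfy two conditions. Every branch off the path from $0$ to $m$ is regular, as are its sub-branches. Every voltage on this path, other than $v_0$, has nonzero differential with respect to $(S_1',\tilde S_1')$ when all loads except that at $m$ are fixed. These Zariski-open conditions hold at zero flow for generic impedances.

Fix the impedances and all loads except that at $m$. Construct the states by starting from the plane of $(S_1',\tilde S_1')$ and descending to $m$. At each bus, invert the line, which is a birational operation. Then take the fiber products with the curves $C_c$ of the children off the path, and subtract their draws and the load. The remainder at $m$ is its load.

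By Steps 1–2, the result is irreducible after generic rescalings of the loads in these side branches. By Fact 1, it is irreducible for generic parameters. By Fact 2, the map from $\mathcal Y_t$ to the space $\Theta$ of impedances and non-metered loads has irreducible general fibers.

*Step 4: Coupling.* The regular part of $\mathcal Y_t$ is smooth over $\Theta$ and has irreducible general fibers. The regular configurations form the fiber product of these $T$ varieties over $\Theta$. This product has the same two properties, so it is irreducible by Fact 3. ∎
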